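# Sharp limits of continuous portfolio optimization under a DCVaR constraint when the drift is uncertain

Claude

*Autonomous unpublished manuscript*

## Abstract

Lelong, Maume-Deschamps and Thevenot maximize expected terminal wealth under a bound $K$ on the Deviation Conditional Value-at-Risk (DCVaR) at level $\kappa$, with a known drift. We study how far this guarantee can be extended to an uncertain drift. Expected wealth is computed in a Black–Scholes model with constant market price of risk $\theta$. The bound must hold for every adapted market price of risk with values in a compact convex set $\Theta\ni\theta$.

If $0\in\Theta$, no strategy gains more than $\Gamma K$ over the risk-free investment, where $\Gamma<1/\kappa$ is an explicit Gaussian integral. We construct strategies showing that $\Gamma$ is the exact slope of the efficient frontier at $K=0$. Without a cap on wealth, the slope-one regime of the known-drift frontier becomes a power law $K^{1/b}$ for large $K$, where $b\theta$ is the largest multiple of $\theta$ in $\Theta$. In that regime, a small relative uncertainty $h$ costs an explicit multiple of $h\ln(1/h)$, to leading order.

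**Keywords:** Portfolio optimization; Deviation CVaR; Drift uncertainty; Martingale methods; Face-lifting.

## Introduction

A risk limit is useful only if it holds in the market that actually occurs, and the drift of that market is hard to estimate. This matters particularly for the deviation measures studied by R.T. Rockafellar, S. Uryasev and M. Zabarankin in 2006 [14]. The DCVaR is the mean of terminal wealth minus the mean of its worst $1-\kappa$ fraction of outcomes. It can increase both when the market is worse than expected and when it is better.

In continuous time, the mean-CVaR problem was solved in complete markets by J. Li and M. Xu in 2013 [11] and by J. Gao, K. Zhou, D. Li and X. Cao in 2017 [6]. In 2025, J. Lelong, V. Maume-Deschamps and W. Thevenot [9] treated a bound $K$ on the DCVaR, with terminal wealth in $[0,B]$. Their optimal wealth takes at most three values. Their computed frontier is concave for small $K$ and then close to a line of slope one. Work from 2026 adds trading constraints in discrete time [10] and, for the CVaR, incomplete markets [8]. These papers take the law of the market as known.

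Adapted drifts confined to a convex set appear in the model of ambiguity of Z. Chen and L. Epstein in 2002 [4]. For the worst-case mean-variance criterion, H. Pham, X. Wei and C. Zhou [12] showed that the least favourable drift is constant. C. Bernard, G. Junike, T. Lux and S. Vanduffel [2] give a related reduction for cost-efficient payoffs. For smooth criteria, D. Bartl, A. Neufeld and K. Park [1] showed that a small uncertainty has a cost linear in its radius.

This paper keeps the objective of [9], computed with a constant market price of risk $\theta$. The DCVaR limit is required in every model whose market price of risk stays in a compact convex set $\Theta\ni\theta$. We prove four results.

1. If $0\in\Theta$, every strategy has worst-case DCVaR at least $1/\Gamma$ times its expected gain. The constant $\Gamma<1/\kappa$ is explicit and optimal. It depends on $\Theta$ only through the intersection of $\Theta$ with the line $\mathbb R\theta$ (Theorem 2.2).
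2. Without a cap, and if $b\theta$ with $b>1$ is the largest multiple of $\theta$ in $\Theta$, the frontier is an explicit multiple of $K^{1/b}$ up to an error that vanishes as $K\to\infty$ (Theorem 3.2).
3. Without a cap, a ball of relative radius $h\to0$ costs $(K-K_0+o(1))\,h\ln(1/h)$ when $K>K_0$, where $K_0$ is the start of the slope-one regime. It costs $O(h)$ when $K\le K_0$ (Theorem 3.3).
4. If $0\in\Theta$ and only deterministic drifts are tested, the initial slope grows linearly in $|\theta|\sqrt T$, with an explicit coefficient (Theorem 4.1). So for large $|\theta|\sqrt T$, deterministic drifts do not suffice for the first result.

The main idea is that the density of a model is the terminal value of a portfolio with proportions constrained by $\Theta$. Finding the least favourable model is then a super-replication problem in the sense of J. Cvitanić and I. Karatzas [5]. We solve it with the face-lifting of M. Broadie, J. Cvitanić and H.M. Soner [3]. Both that transformation and the use of large controls just before maturity come from this literature. The mere finiteness of $\Gamma$ is close in spirit to the bounded-density criterion of M. Herdegen and N. Khan [7]. We have not found the link with deviation constraints, or the four results above, in earlier work.

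Section 1 states the problem and Section 2 gives the exact slope. Section 3 treats the linear regime and Section 4 treats deterministic drifts. Section 5 evaluates the bounds on the example of [9], and Section 6 discusses limitations. The longer proofs are in the Appendix.

## 1 Problem settings

Let $X$ be an $n$-dimensional Brownian motion on $[0,T]$ under the risk-neutral measure $Q$, with completed filtration $(\mathcal F_t)$. The risky assets satisfy

$$dS^i_t=S^i_t\big(r_t\,dt+(\sigma_t\,dX_t)_i\big),\qquad i=1,\dots,n.$$

Here $r$ and $\sigma$ are deterministic and bounded, and $\sigma\sigma^\top$ is uniformly positive definite. The market is complete, so we identify a strategy with its terminal wealth $M\in L^2(Q)$. For an initial wealth $w_0>0$, the budget constraint is

$$E_Q[M]=w:=w_0\,e^{\int_0^Tr_s\,ds}.$$

For a bounded progressively measurable process $\vartheta$, let

$$\frac{dP^\vartheta}{dQ}=\exp\Big(\int_0^T\vartheta_t\cdot dX_t-\frac12\int_0^T|\vartheta_t|^2dt\Big).$$

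Under $P^\vartheta$, the process $W^\vartheta_t=X_t-\int_0^t\vartheta_s\,ds$ is a Brownian motion and the excess return is $\sigma_t\vartheta_t$. We call $\vartheta$ the drift of the model. For a constant $\vartheta$, we write $E_\vartheta$ for the expectation.

If $v$ and $\vartheta_0$ are constant and $v\cdot\vartheta_t\ge v\cdot\vartheta_0$ for all $t$, then $v\cdot X_T\ge v\cdot W^\vartheta_T+T\,v\cdot\vartheta_0$. Hence

$$P^\vartheta(v\cdot X_T\le x)\le P^{\vartheta_0}(v\cdot X_T\le x)\quad\text{for all }x.\tag{1.1}$$

The reference model has a constant drift $\theta\ne0$. We set

$$\nu=|\theta|\sqrt T,\qquad \Lambda_t=e^{\theta\cdot X_t-|\theta|^2t/2},\qquad \Lambda=\Lambda_T=\frac{dP^\theta}{dQ}.$$

Thus $1/\Lambda$ is proportional to the state-price density $Z$ of [9]. The standard normal distribution function and density are $\Phi$ and $\varphi$.

Fix $\kappa\in(1/2,1)$ and define

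$$\rho=\frac{1-\kappa}{\kappa},\qquad \ell(v)=v^++\frac{v^-}{\rho}.$$

By the minimization formula of Rockafellar and Uryasev [13], the DCVaR of $-M$ under $P$ is

$$\mathcal D_P(M)=\min_{c\in\mathbb R}E_P[\ell(M-c)].\tag{1.2}$$

The minimum is attained at any $(1-\kappa)$-quantile of $M$ under $P$. The function $\ell$ is subadditive and positively homogeneous. If $0\le\zeta\le1/(1-\kappa)$, then $(1-\zeta)v\le\ell(v)$. So if also $E_P[\zeta]=1$,

$$E_P[(1-\zeta)M]\le\mathcal D_P(M).\tag{1.3}$$

Let $\Theta\subset\mathbb R^n$ be compact and convex, with $\theta\in\Theta$. Let $\mathcal P(\Theta)$ be the set of all $P^\vartheta$ with $\vartheta$ taking values in $\Theta$. For $K>0$ and $B\in(w,\infty]$, we study

$$R_\Theta(K,B)=\sup\Big\{E_\theta[M]\;:\;E_Q[M]=w,\ \ 0\le M\le B,\ \ \mathcal D_P(M)\le K\ \text{ for all }P\in\mathcal P(\Theta)\Big\}.$$

We write $R_\Theta(K)=R_\Theta(K,\infty)$. The Black–Scholes problem of [9] with constant $\theta$ is the case $\Theta=\{\theta\}$, $B<\infty$.

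Finally, define $a\le1\le b$ and $\bar\delta$ by

$$\{s\in\mathbb R:s\theta\in\Theta\}=[a,b],\qquad \bar\delta(u)=\max(au,bu).$$

Note that $0\in\Theta$ if and only if $a\le0$.

## 2 Resolution

### 2.1 The face-lifted density

For $y>0$, let

$$g(y)=(y-1)^++\rho(1-y)^+,\qquad \hat g(y)=\sup_{u\in\mathbb R}g(ye^u)\,e^{-\bar\delta(u)},\qquad \Gamma=E_Q[\hat g(\Lambda)].$$

**Proposition 2.1.** *If $0\notin\Theta$, then $\hat g\equiv+\infty$. If $0\in\Theta$, then $\hat g=\max(\hat g_+,\hat g_-)$, where, with $0^0=1$,*

$$\hat g_+(y)=\begin{cases}\dfrac{(b-1)^{b-1}}{b^b}\,y^b,&(b-1)y\le b,\\[2mm] y-1,&\text{otherwise},\end{cases}\qquad \hat g_-(y)=\begin{cases}\rho(1-y),&(1+|a|)y\le|a|,\\[1mm] \dfrac{\rho\,|a|^{|a|}}{(1+|a|)^{1+|a|}}\,y^{a},&\text{otherwise}.\end{cases}$$

*Moreover $\hat g_+(y)\le y$ and $\hat g_-(y)\le\rho$, with equality in both when $[a,b]=[0,1]$.*

*Proof.* Put $z=ye^u$. The factor $e^{-\bar\delta(u)}$ equals $(y/z)^a$ for $z\le y$ and $(y/z)^b$ for $z\ge y$. If $a>0$, let $z\to0$.

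Suppose $a\le0$. Let $\hat g_+$ and $\hat g_-$ be the suprema for the two terms of $g$.

For the term $(z-1)^+$, the function $(z-1)^+z^{-a}$ is nondecreasing, so we may take $z\ge y$. We then maximize $(z-1)(y/z)^b$. This is at most $y$, increases up to $z=b/(b-1)$ and decreases afterwards.

For the term $\rho(1-z)^+$, the function $(1-z)^+z^{-b}$ is nonincreasing, so we may take $z\le y$. We then maximize $\rho(1-z)(z/y)^{|a|}$. This is at most $\rho$, increases up to $z=|a|/(1+|a|)$ and decreases afterwards. ∎

### 2.2 The exact slope of the frontier

**Theorem 2.2.**

*(i) Assume $0\in\Theta$. Then $\Gamma<1/\kappa$, and $dP^*/dQ=\hat g(\Lambda)/\Gamma$ defines a model $P^*\in\mathcal P(\Theta)$. Every $M\in L^2(Q)$ with $E_Q[M]=w$ satisfies*

$$\mathcal D_{P^*}(M)\ \ge\ \frac{E_\theta[M]-w}{\Gamma}.\tag{2.1}$$

*In particular, $R_\Theta(K,B)\le w+\Gamma K$ for all $K$ and $B$.*

*(ii) For every $\Theta$ and every $B\in(w,\infty]$,*

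$$\lim_{K\downarrow0}\frac{R_\Theta(K,B)-w}{K}=\Gamma.$$

*This limit is $+\infty$ exactly when $0\notin\Theta$.*

*(iii) Assume $0\in\Theta$ and set $\Gamma_+=E_Q[\hat g_+(\Lambda)]$. Then $\Gamma-\Gamma_+\le\rho$, and for all $K\le w$,*

$$w+\Gamma_+K\ \le\ R_\Theta(K)\ \le\ w+\Gamma K.$$

Appendix A contains the proof. Inequality (2.1) comes from a pointwise bound and the fact that the elasticity of $\hat g$ lies in $[a,b]$.

The matching strategies hold cash until just before maturity. They then buy or sell a bet on a sudden move of $\ln\Lambda$ of size $u$. Drift uncertainty can multiply the expected value of a suitably directed bet by little more than $e^{\bar\delta(u)}$. Choosing the best $u$ in each state produces $\hat g$.

When $[a,b]=[0,1]$, we have $\Gamma_+=1$ and

$$\Gamma=E_Q[\max(\rho,\Lambda)]=\Phi\Big(\frac\nu2-\frac{\ln\rho}{\nu}\Big)+\rho\,\Phi\Big(\frac\nu2+\frac{\ln\rho}{\nu}\Big).\tag{2.2}$$

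This tends to $1+\rho=1/\kappa$ as $\nu\to\infty$. So $1/\kappa$ is the best bound valid for all horizons and all markets.

**Remark 2.3.** The model $P^*$ does not depend on the strategy, and its drift has the feedback form $s(t,\Lambda_t)\theta$. Theorem 2.2 therefore remains true if only drifts that are functions of $(t,X_t)$ are tested. Part (ii) also shows that enlarging $\Theta$ away from the line $\mathbb R\theta$ does not change the initial slope, as long as $[a,b]$ stays the same.

## 3 The linear regime of the frontier

Throughout this section $B=\infty$.

### 3.1 The frontier for a known drift

Let $\psi(k)=E_Q[\min(k,\Lambda)]$, which increases continuously from $0$ to $1$. Define $k_0$ by $\psi(k_0)=1-\kappa$, and put $\eta=k_0/(1-\kappa)$. For $0<k\le k_0$, set

$$c_k=\frac{w}{Q(\Lambda>k)},\qquad M_k=c_k\mathbf 1_{\{\Lambda>k\}},\qquad \mathcal K(k)=\frac{c_k}{\rho}\,P^\theta(\Lambda\le k).$$

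The function $\mathcal K$ increases continuously from $0$ to $K_0:=\mathcal K(k_0)$.

**Proposition 3.1.** *For $0<k\le k_0$, we have $R_{\{\theta\}}(\mathcal K(k))=E_\theta[M_k]$. For $K\ge K_0$, we have $R_{\{\theta\}}(K)=K+\eta w$.*

This proposition is only a benchmark. The payoffs $M_k$ are those of [9, Theorem 2.3(iii)], and the linear part is the DCVaR form of the uncapped mean-CVaR result of [11]. Appendix B gives a short proof because we need its estimates.

### 3.2 Asymptotic behavior when $K$ is large

For $s\ge1$, we have $\Lambda^s=e^{s(s-1)\nu^2/2}\,dP^{s\theta}/dQ$. Hölder's inequality therefore gives, for $Y\ge0$,

$$E_\theta[Y]\le e^{(s-1)\nu^2/2}\,E_Q[Y]^{1-1/s}\,E_{s\theta}[Y]^{1/s}.\tag{3.1}$$

**Theorem 3.2.** *Let $z=e^{(b-1)\nu^2/2}(K/w)^{1/b}$ and $C=\kappa^{-2}e^{b^2\nu^2}w$. For all $K>0$,*

$$wz\,\Phi\Big(\frac{\ln z}{\nu}-\big(b-\tfrac12\big)\nu\Big)\ \le\ R_\Theta(K)\ \le\ wz\Big(1+\frac CK\Big)^{1/b}.$$

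*In particular, if $b>1$, then as $K\to\infty$,*

$$R_\Theta(K)=e^{(b-1)\nu^2/2}\,w^{1-1/b}\,K^{1/b}+o(1).$$

*Proof.* Let $M$ be feasible and let $c$ be a $(1-\kappa)$-quantile of $M$ under $P^{b\theta}$. By Lemma C.3,

$$E_{b\theta}[M]\le c+E_{b\theta}[\ell(M-c)]\le C+K.$$

Inequality (3.1) with $s=b$ gives the upper bound.

For the lower bound, fix $0<y_0<z$. Apply Lemma C.2 with $m(y)=(y/z)^b$ and $u(y)=\ln(z/y)$ on $[y_0,z]$, and $m=u=0$ elsewhere. Put $\pi=P^{b\theta}(y_0\le\Lambda\le z)<1$. The definition of $z$ gives

$$K\,E_Q[m(\Lambda)]=w\pi,\qquad K\,E_\theta[m(\Lambda)e^{u(\Lambda)}]=Kz\,E_Q[m(\Lambda)]=wz\pi.$$

Let $Y_j\ge0$ be the payoffs given by the lemma. For large $j$, we have $KE_Q[Y_j]\le w$, so $w+K(Y_j-E_Q[Y_j])$ is feasible. Its mean is at least $KE_\theta[Y_j]$, which tends to $wz\pi$.

Now let $y_0\to0$. Under $P^{b\theta}$, the variable $\ln\Lambda$ is normal with mean $(b-\frac12)\nu^2$ and variance $\nu^2$, which gives the lower bound.

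If $b>1$, the upper bound exceeds $wz$ by $O(K^{1/b-1})$. The lower bound differs from $wz$ by $o(1)$, by the Gaussian tail estimate. ∎

The slope-one regime thus disappears as soon as the risk premium may be a larger multiple of the reference one.

### 3.3 Asymptotic behavior when the uncertainty is small

**Theorem 3.3.** *For $0<h<1$, let $\Theta_h$ be a compact convex set that contains $\theta$ and $(1+h)\theta$ and lies in the closed ball of centre $\theta$ and radius $h|\theta|$. For fixed $K$, as $h\to0$,*

$$R_{\{\theta\}}(K)-R_{\Theta_h}(K)=\begin{cases}O(h),&0<K\le K_0,\\[1mm] (K-K_0+o(1))\,h\ln(1/h),&K>K_0.\end{cases}$$

The proof is in Appendix B. For $K>K_0$, every nearly optimal strategy must contain a lottery with a small price and a mean close to $K-K_0$. By (3.1), that mean is very sensitive to an increase of the drift.

The last result of this section covers all sets $\Theta$ and all $K$.

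**Proposition 3.4.** *Let $\theta_0$ be the point of $\Theta$ closest to $0$. Let $R^0$ be the frontier of Proposition 3.1 computed with $\theta_0$ in place of $\theta$, with $R^0\equiv w$ if $\theta_0=0$. Then*

$$R^0(K)-K\ \le\ R_\Theta(K)\ \le\ R^0(K)+K/\kappa.$$

*Proof.* Let $P=\kappa P^\theta+(1-\kappa)P^{\theta_0}$. By Itô's formula, its drift is at each time a convex combination of $\theta$ and $\theta_0$. So $P\in\mathcal P(\Theta)$. For every $c$,

$$E_\theta[M]-E_{\theta_0}[M]\le E_\theta[\ell(M-c)]+\rho\,E_{\theta_0}[\ell(M-c)]=\kappa^{-1}E_P[\ell(M-c)].$$

Minimizing over $c$ gives the upper bound, since a feasible $M$ satisfies $E_{\theta_0}[M]\le R^0(K)$.

The lower bound is trivial if $\theta_0=0$. Otherwise, take the two-valued payoff $M_k$ built for $\theta_0$, with $\mathcal K(k)=\min(K,K_0)$. Every $\vartheta\in\Theta$ satisfies $\theta_0\cdot\vartheta\ge|\theta_0|^2$. By (1.1), the probability of $\{M_k=0\}$ is therefore largest under $P^{\theta_0}$. Hence $M_k$ is feasible, and $E_\theta[M_k]\ge E_{\theta_0}[M_k]\ge R^0(K)-K$. ∎

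## 4 Market setting with a deterministic unknown drift

The explicit strategies of [9] are derived for deterministic coefficients. It is natural to ask what happens if only deterministic $\Theta$-valued drifts are tested. Let $R^{\rm det}_\Theta(K,B)$ be the corresponding value. Put $z_\kappa=\Phi^{-1}(\kappa)$ and $d=\varphi(z_\kappa)/(1-\kappa)$, so that $d$ is the DCVaR of a standard normal variable.

**Theorem 4.1.** *Assume $0\in\Theta$. For all $K>0$ and $B\in(w,\infty]$,*

$$R^{\rm det}_\Theta(K,B)\le w+\Big(\frac\nu d+1+\frac1{(1-\kappa)d^2}\Big)K,\qquad \liminf_{K\downarrow0}\frac{R^{\rm det}_\Theta(K,B)-w}{K}\ge\frac\nu d.$$

This is an analogue of the Cramér–Rao inequality, with the DCVaR in place of the standard deviation. The slope $\nu/d$ is that of a payoff linear in $\theta\cdot X_T$.

*Proof.* Let $G=\theta\cdot X_T/\nu$. Under any deterministic drift, $G$ is normal with variance one.

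*Lower bound.* Let $\chi_J$ be the projection of $\mathbb R$ onto $[-J,J]$, and take $M=w+(K/d)\chi_J(G)$. By symmetry, $E_Q[M]=w$. Since $\chi_J$ is nondecreasing and 1-Lipschitz,

$$\ell(\chi_J(v)-\chi_J(c))\le\ell(v-c).$$

So $\mathcal D_P(M)\le K$ under every deterministic drift. For small $K$, we also have $0\le M\le B$. Finally, $E_\theta[\chi_J(G)]\to\nu$ as $J\to\infty$.

*Upper bound.* For $x\in[0,\nu]$, let $E^x$ be the expectation under the constant drift $(x/\nu)\theta\in\Theta$. Under this model $G$ has mean $x$, and the density with respect to $Q$ is a function of $G$. Let $M$ be feasible and put $f(v)=E_Q[M\mid G=v]$.

Define $H=\min(1-\Phi,\Phi/\rho)$. The two branches meet at $-z_\kappa$, and

$$-H'(v)=\varphi(v)\Big(1-\frac{\mathbf 1_{\{v<-z_\kappa\}}}{1-\kappa}\Big),\qquad \int H=d.$$

Inequality (1.3) gives $-\int f(v)H'(v-x)\,dv\le K$. Integrating over $x\in[0,\nu]$,

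$$\int f(v)\big(H(v-\nu)-H(v)\big)\,dv\le\nu K.\tag{4.1}$$

The function $q=H/(d\varphi)$ satisfies $\int q\varphi=1$. By monotonicity of the Mills ratio, it is largest at $-z_\kappa$, where it equals $\bar q=\kappa/((1-\kappa)d^2)\ge1$. Write

$$E^\nu[M]-w=E^\nu[(1-q(G-\nu))M]+\Big(E^\nu[q(G-\nu)M]-E^0[q(G)M]\Big)+E^0[(q(G)-1)M].$$

By (4.1), the middle term is at most $\nu K/d$. The other two terms do not change when a constant is subtracted from $M$. We have

$$(1-q)v\le(1+\rho\bar q)\,\ell(v),\qquad (q-1)v\le\bar q\,\ell(v).$$

By (1.2), their sum is at most $(1+\rho\bar q+\bar q)K$. Since $(1+\rho)\bar q=1/((1-\kappa)d^2)$, the bound follows. ∎

## 5 Numerical illustration

We evaluate the formulas for the four-asset market of [9, Section 4.1]. There $\kappa=0.99$ and $K=30$, and the parameters give $w\approx102.02$ and $\nu\approx2.164$. We obtain $\eta\approx1.096$ and $K_0\approx9.2$. The entries below are rounded values from Proposition 3.1 and Theorem 2.2(iii).

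| $\Theta$ | $[a,b]$ | $\Gamma_+$ | $\Gamma$ | $R_\Theta(30)$ |
|---|---|---|---|---|
| $\{\theta\}$ | $[1,1]$ | – | $\infty$ | $141.8$ |
| segment from $0$ to $\theta$ | $[0,1]$ | $1$ | $1.0008$ | between $132.02$ and $132.05$ |
| ball of centre $\theta$ and radius $\lVert\theta\rVert$ | $[0,2]$ | $0.743$ | $0.748$ | between $124.3$ and $124.5$ |

The first row agrees with the value $141.78$ reported in [9] for $B=500$. By (2.1), every strategy with that mean has a DCVaR above $39.7$ under the model $P^*$ of the second row. In that model, the risk premium always lies between zero and its reference value. No change of strategy can keep both the mean $141.78$ and the limit $30$.

## 6 Summary and limitations

Once the risk premium may vanish in an adapted way, a unit of DCVaR buys less than $1/\kappa$ units of expected gain. This holds whatever the horizon, the number of assets and the reference Sharpe ratio. The exact rate for small $K$ is $\Gamma$. Once the premium may be a larger multiple of the reference one, the uncapped frontier is no longer asymptotically linear.

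The strategies that prove sharpness are highly leveraged lotteries. They show that the bounds cannot be improved and are not practical recommendations. We assume a constant reference market price of risk and a known volatility. We do not obtain the frontier in closed form for intermediate $K$, and Section 3 does not cover a finite cap. The additive constant in Theorem 4.1 is not optimized.

## A Proof of Theorem 2.2

**Part (i).** By Proposition 2.1, $0<\hat g(y)\le\max(\rho,y)$. So $0<\Gamma<\rho+1=1/\kappa$.

We first show that $P^*\in\mathcal P(\Theta)$. The function $\bar\delta$ is subadditive, so

$$g(ye^{v+u})e^{-\bar\delta(u)}\le\hat g(y)\,e^{\bar\delta(u+v)-\bar\delta(u)}\le\hat g(y)\,e^{\bar\delta(v)}.$$

Taking the supremum over $u$,

$$\hat g(ye^v)\le\hat g(y)\,e^{\bar\delta(v)}\qquad(y>0,\ v\in\mathbb R).\tag{A.1}$$

Let $U(t,y)=E_Q[\hat g(y\Lambda_T/\Lambda_t)]$. This is a Gaussian convolution in $\ln y$, so it is smooth for $t<T$. It inherits (A.1). Letting $v\to0$ from each side gives

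$$s(t,y):=\frac{y\,\partial_yU(t,y)}{U(t,y)}\in[a,b].$$

The process $U(t,\Lambda_t)=E_Q[\hat g(\Lambda)\mid\mathcal F_t]$ is a positive continuous martingale starting from $\Gamma$. Itô's formula gives

$$dU(t,\Lambda_t)=U(t,\Lambda_t)\,s(t,\Lambda_t)\,\theta\cdot dX_t.$$

Thus $P^*$ has drift $s(t,\Lambda_t)\theta\in\Theta$.

Next, $(y-1)v\le g(y)\ell(v)$ for all $y>0$ and $v\in\mathbb R$. Indeed, the two sides are equal when $y-1$ and $v$ have the same sign, and otherwise the left side is nonpositive. Since $E_Q[\Lambda]=1$ and $g\le\hat g$, for every $c$,

$$E_\theta[M]-w=E_Q[(\Lambda-1)(M-c)]\le E_Q[\hat g(\Lambda)\,\ell(M-c)]=\Gamma\,E_{P^*}[\ell(M-c)].$$

Minimizing over $c$ proves (2.1).

**Part (ii).** By (i), the upper limit is at most $\Gamma$; this is trivial when $\Gamma=\infty$. For the lower limit, enumerate the rationals as $u_1,u_2,\dots$ and put

$$g_J(y)=\max_{i\le J}g(ye^{u_i})\,e^{-\bar\delta(u_i)}.$$

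By continuity of $g$ and $\bar\delta$, we have $g_J\uparrow\hat g$. Let $u(y)$ be the first maximizer, and set

$$m(y)=\begin{cases}e^{-\bar\delta(u(y))},&ye^{u(y)}\ge1,\\ -\rho\,e^{-\bar\delta(u(y))},&ye^{u(y)}<1.\end{cases}$$

Both functions are bounded and Borel. They satisfy

$$\ell(m(y))\,e^{\bar\delta(u(y))}=1,\qquad m(y)\big(ye^{u(y)}-1\big)=g_J(y).$$

Lemma C.2 gives bounded payoffs $Y_j$ with $E_P[\ell(Y_j)]\le1$ for all $P\in\mathcal P(\Theta)$, and

$$E_\theta[Y_j]-E_Q[Y_j]\longrightarrow E_Q[g_J(\Lambda)].$$

For fixed $j$, consider

$$M=w+K\big(Y_j-E_Q[Y_j]\big).\tag{A.2}$$

It satisfies the budget constraint, and $\mathcal D_P(M)\le KE_P[\ell(Y_j)]\le K$. It lies in $[0,B]$ for all small $K$. Hence

$$\liminf_{K\downarrow0}\frac{R_\Theta(K,B)-w}{K}\ge E_\theta[Y_j]-E_Q[Y_j].$$

Let $j\to\infty$, and then $J\to\infty$ by monotone convergence.

**Part (iii).** The inequality $\Gamma-\Gamma_+\le\rho$ follows from $\hat g\le\hat g_++\rho$. Repeat the construction of (ii) with $(y-1)^+$ in place of $g$, taking $m(y)=0$ when $ye^{u(y)}<1$. Then $Y_j\ge0$. Since $Q\in\mathcal P(\Theta)$, we have $E_Q[Y_j]\le1$. The payoff (A.2) is therefore at least $w-K\ge0$, and it is feasible for $B=\infty$. Letting $j\to\infty$ and then $J\to\infty$ gives $R_\Theta(K)\ge w+\Gamma_+K$. ∎

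## B Proofs of Proposition 3.1 and Theorem 3.3

We write $\mathcal D_\theta$ for $\mathcal D_{P^\theta}$.

### An upper bound for a known drift

For $k\le k_0$, let

$$\zeta=\frac1{1-\kappa}\Big(1-\frac{\kappa\,(1-k/\Lambda)^+}{1-\psi(k)}\Big).$$

Since $E_\theta[(1-k/\Lambda)^+]=1-\psi(k)\ge\kappa$, we have $E_\theta[\zeta]=1$ and $0\le\zeta\le1/(1-\kappa)$. Moreover,

$$1-\zeta=\frac{\psi(k)-\min(1,k/\Lambda)}{\rho\,(1-\psi(k))}.$$

For $M\ge0$ with $E_Q[M]=w$, we have $E_\theta[\min(1,k/\Lambda)M]\le kw$. So (1.3) gives

$$E_\theta[M]\le\frac{kw+\rho\,(1-\psi(k))\,\mathcal D_\theta(M)}{\psi(k)}.\tag{B.1}$$

At $k=k_0$, this reads

$$E_\theta[M]\le\eta w+\mathcal D_\theta(M).\tag{B.2}$$

### Two families of payoffs

Let $0\le h<1$, and suppose that $\Theta$ lies in the ball of centre $\theta$ and radius $h|\theta|$. Then $\theta\cdot\vartheta\ge(1-h)|\theta|^2$ on $\Theta$. By (1.1), every $P\in\mathcal P(\Theta)$ satisfies

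$$E_P[\ell(M_k-c_k)]\le\frac{c_k}{\rho}\,\Phi\Big(\frac{\ln k}{\nu}-\frac\nu2+h\nu\Big)\le\mathcal K(k)+A_kh,\qquad A_k=\frac{c_k\nu}{\rho}.\tag{B.3}$$

For $\gamma\in(0,1)$ and $s\ge0$, set

$$M^{\gamma,s}=(1-\gamma)M_{k_0}+\gamma w\,e^{s\theta\cdot X_T-s^2\nu^2/2}.$$

This payoff is nonnegative and satisfies the budget constraint. Use (B.3) and Lemma C.1 with $\tau=T$ and $\xi=sT\theta$. For all $P\in\mathcal P(\Theta)$,

$$\mathcal D_P(M^{\gamma,s})\le K_0+A_{k_0}h+\gamma w\,e^{(1+h)s\nu^2},\qquad E_\theta[M^{\gamma,s}]=(1-\gamma)E_\theta[M_{k_0}]+\gamma w\,e^{s\nu^2}.\tag{B.4}$$

### Proof of Proposition 3.1

By (B.3) with $h=0$, the payoff $M_k$ is feasible for $K=\mathcal K(k)$. Let $p=P^\theta(\Lambda\le k)$. Then

$$kw=c_k(\psi(k)-p),\qquad \rho\,\mathcal K(k)=c_kp.$$

With $\mathcal K(k)$ in place of $\mathcal D_\theta(M)$, the right side of (B.1) equals $c_k(1-p)=E_\theta[M_k]$. So $M_k$ is optimal. In particular, $E_\theta[M_{k_0}]=K_0+\eta w$.

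For $K>K_0$, the upper bound is (B.2). For the lower bound, use (B.4) with $h=0$, choose $s$ so that $\gamma we^{s\nu^2}=K-K_0$, and let $\gamma\to0$. ∎

### Proof of Theorem 3.3

The difference $R_{\{\theta\}}(K)-R_{\Theta_h}(K)$ is nonnegative, since $\theta\in\Theta_h$.

If $K=\mathcal K(k)\le K_0$, mix $M_k$ with the constant $w$, giving $M_k$ the weight $K/(K+A_kh)$. By (B.3), the mixture is feasible, and it loses $O(h)$.

From now on, let $\mu=K-K_0>0$.

*Step 1: upper bound on the loss.* For small $h$, put $\mu_h=\mu-A_{k_0}h$. In (B.4), take $\gamma=h$ and choose $s$ with $hw\,e^{(1+h)s\nu^2}=\mu_h$. The payoff is feasible, and

$$hw\,e^{s\nu^2}=\mu_h\exp\Big(-\frac h{1+h}\ln\frac{\mu_h}{hw}\Big)\ge\mu-\mu h\ln\frac1h-O(h).$$

Therefore

$$R_{\{\theta\}}(K)-R_{\Theta_h}(K)\le\mu h\ln(1/h)+O(h).\tag{B.5}$$

*Step 2: every nearly optimal payoff contains a cheap lottery.* Choose a feasible $M=M(h)$ whose mean is within $h$ of $R_{\Theta_h}(K)$. Put $\Delta=K+\eta w-E_\theta[M]$. By (B.2) and (B.5), $0\le\Delta=O(h\ln(1/h))$.

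Let $c=c(h)\ge0$ be a $(1-\kappa)$-quantile of $M$ under $P^\theta$. It is bounded uniformly in $h$ by Lemma C.3. Put $Y=(M-c)^+$.

We have $\mathcal D_\theta(M)=E_\theta[M]-c+E_\theta[(c-M)^+]/(1-\kappa)$ and $E_Q[\min(k_0,\Lambda)]=1-\kappa$. Expanding $k_0M=(k_0-\Lambda)^+M+\min(k_0,\Lambda)M$ therefore gives

$$\begin{aligned}E_Q\big[(k_0-\Lambda)^+M+\min(k_0,\Lambda)\,Y+(\Lambda-k_0)^+(c-M)^+\big]&=(1-\kappa)\big(\eta w-E_\theta[M]+\mathcal D_\theta(M)\big)\\&\le(1-\kappa)\Delta.\end{aligned}\tag{B.6}$$

The three terms on the left are nonnegative. As $M\ge Y$, the first two sum to at least $k_0Y$. Hence

$$E_Q[Y]\le\Delta/\eta=O(h\ln(1/h)).\tag{B.7}$$

Since $Q(\Lambda=k_0)=0$, the first and third terms of (B.6) show that

$$\min(M,c)-c\,\mathbf 1_{\{\Lambda>k_0\}}\longrightarrow0$$

in probability. These variables are uniformly bounded, so the convergence also holds in $L^1(Q)$ and $L^1(P^\theta)$.

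By (B.7), $E_Q[\min(M,c)]\to w$, which forces $c\to c_{k_0}$. It follows that $E_\theta[\min(M,c)]\to K_0+\eta w$. Since $E_\theta[M]\to K+\eta w$, we obtain

$$E_\theta[Y]\longrightarrow\mu.\tag{B.8}$$

*Step 3: the lottery uses more risk in a better market.* Let $\theta'=(1+h)\theta\in\Theta_h$. The function

$$\psi(k)=\Phi\Big(\frac{\ln k}\nu-\frac\nu2\Big)+k\,\Phi\Big(-\frac{\ln k}\nu-\frac\nu2\Big)$$

is smooth in $(k,\nu)$, with $\partial_k\psi=Q(\Lambda>k)>0$. So $\eta$ is a smooth function of $\nu$. Applying (B.2) with $\theta'$ in place of $\theta$,

$$E_{\theta'}[M]\le K+\eta w+O(h)=E_\theta[M]+\Delta+O(h).$$

The total variation distance between $P^\theta$ and $P^{\theta'}$ is at most $h\nu$, and $\min(M,c)$ is uniformly bounded. Therefore

$$\Delta\ge E_{\theta'}[Y]-E_\theta[Y]-O(h).$$

Inequality (3.1) with $s=1+h$, together with $e^x\ge1+x$, gives

$$E_{\theta'}[Y]\ge E_\theta[Y]\Big(1+h\ln\frac{E_\theta[Y]}{E_Q[Y]}-\frac{h(1+h)\nu^2}{2}\Big).$$

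By (B.7) and (B.8), the logarithm is at least $(1-o(1))\ln(1/h)$. Hence $\Delta\ge(\mu-o(1))\,h\ln(1/h)$. The loss is at least $\Delta-h$, and (B.5) completes the proof. ∎

## C Auxiliary Lemmas

Let $\delta(\xi)=\max_{\vartheta\in\Theta}\vartheta\cdot\xi$ be the support function of $\Theta$.

**Lemma C.1.** *Let $0<\tau\le T$, let $\xi$ be a bounded $\mathcal F_{T-\tau}$-measurable vector, and set*

$$N=\exp\Big(\frac{\xi\cdot(X_T-X_{T-\tau})}{\tau}-\frac{|\xi|^2}{2\tau}\Big).$$

*Then $E_Q[N\mid\mathcal F_{T-\tau}]=1$ and $E_\theta[N\mid\mathcal F_{T-\tau}]=e^{\theta\cdot\xi}$. For every $P\in\mathcal P(\Theta)$, we have $E_P[N\mid\mathcal F_{T-\tau}]\le e^{\delta(\xi)}$.*

*Proof.* Let $N'$ be defined like $N$, with $W^\vartheta$ in place of $X$. Its conditional mean under $P^\vartheta$ is one, and

$$N=N'\exp\Big(\frac1\tau\int_{T-\tau}^T\xi\cdot\vartheta_t\,dt\Big).$$

The exponent is $0$ for $\vartheta\equiv0$ and $\theta\cdot\xi$ for $\vartheta\equiv\theta$. It is at most $\delta(\xi)$ when $\vartheta$ takes values in $\Theta$. ∎

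**Lemma C.2.** *Let $m$ and $u$ be bounded Borel functions on $(0,\infty)$ with $\ell(m(y))\,e^{\bar\delta(u(y))}\le1$ for all $y$. There are bounded payoffs $Y_j$, nonnegative if $m\ge0$, such that*

$$\sup_{P\in\mathcal P(\Theta)}E_P[\ell(Y_j)]\le1,\qquad E_Q[Y_j]\to E_Q[m(\Lambda)],\qquad E_\theta[Y_j]\to E_\theta\big[m(\Lambda)e^{u(\Lambda)}\big].$$

*Proof.* We first check that, for every $v\in\mathbb R$,

$$\inf\{\delta(\xi):\theta\cdot\xi=v\}=\bar\delta(v).\tag{C.1}$$

The left side is at least $\bar\delta(v)$, because $a\theta$ and $b\theta$ belong to $\Theta$. It is a finite sublinear function of $v$, so it equals $\max(a'v,b'v)$ for some $a'\le b'$. For $s\in\{a',b'\}$, we then have $s\theta\cdot\xi\le\delta(\xi)$ for all $\xi$. Since $\Theta$ is closed and convex, this means that $s\theta\in\Theta$. Thus $[a',b']\subset[a,b]$, which proves (C.1).

Fix $\varepsilon>0$. By (C.1), there are vectors $\xi_\pm$ with $\theta\cdot\xi_\pm=\pm1$ and $\delta(\xi_\pm)\le\bar\delta(\pm1)+\varepsilon$. For $\tau\in(0,T)$, put $v=u(\Lambda_{T-\tau})$ and $\xi=v^+\xi_++v^-\xi_-$. Then

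$$\theta\cdot\xi=v,\qquad \delta(\xi)\le\bar\delta(v)+\varepsilon\|u\|_\infty.$$

With $N$ as in Lemma C.1 and $L>0$, define the bounded payoff

$$Y=e^{-\varepsilon\|u\|_\infty}\,m(\Lambda_{T-\tau})\,\min(N,L).$$

For every $P\in\mathcal P(\Theta)$, Lemma C.1 gives

$$E_P[\ell(Y)\mid\mathcal F_{T-\tau}]\le\ell(m(\Lambda_{T-\tau}))\,e^{\bar\delta(v)}\le1.$$

As $L\to\infty$, the same lemma and dominated convergence give

$$E_Q[Y]\to e^{-\varepsilon\|u\|_\infty}E_Q[m(\Lambda_{T-\tau})],\qquad E_\theta[Y]\to e^{-\varepsilon\|u\|_\infty}E_\theta\big[m(\Lambda_{T-\tau})e^{u(\Lambda_{T-\tau})}\big].$$

As $\tau\to0$, the lognormal law of $\Lambda_{T-\tau}$ converges in total variation to that of $\Lambda$, under both $Q$ and $P^\theta$. Finally let $\varepsilon\to0$ and take a diagonal sequence. ∎

**Lemma C.3.** *Let $M\ge0$ with $E_Q[M]=w$, and let $c$ be a $(1-\kappa)$-quantile of $M$ under $P^{s\theta}$. Then $c\le\kappa^{-2}e^{s^2\nu^2}w$.*

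*Proof.* We may assume $c>0$. The Cauchy–Schwarz and Markov inequalities give

$$\kappa^2\le P^{s\theta}(M\ge c)^2\le E_Q\Big[\Big(\frac{dP^{s\theta}}{dQ}\Big)^2\Big]\,Q(M\ge c)\le e^{s^2\nu^2}\,\frac wc.\qquad∎$$
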